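# Sharp Estimation Bounds for Artificial Neural Networks at Every Noise Level and for Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[-1,1]^d$ with first absolute Fourier moment at most $C$ is to be estimated from $N$ observations with bounded responses. Barron (1994) obtained the risk $O(C^2/n)+O((nd/N)\log N)$ with a sigmoidal network of $n$ nodes. Under the same hypotheses we construct a network of the same form with risk

$$O\left(\frac{C^2}{n}\right)+O\left(\sigma C\sqrt{\frac{\log (d+1)}{N}}\right)+O\left(\frac{C^2\log (d+1)}{N}\right),$$

where $\sigma^2$ is the average noise variance. The estimator is not told $C$, $\sigma$, or the input distribution. The last two terms are the simplest case of an explicit formula, which is shown to equal the minimax risk up to absolute constants, simultaneously in $C$, $d$, $N$, and $\sigma\ge0$. The same formula gives the minimax regret for arbitrary data sequences. In particular, error-free observations in any order can be predicted with total squared error $O(C^2\log(d+1))$, however many there are. The proofs rest on an exact Poisson representation of plane waves and on a metric entropy bound in an Orlicz norm.

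**Keywords:** Neural nets, minimax risk, low noise, individual sequences, metric entropy

## 1. Introduction

Barron (1994) showed that a bound $C$ on the first Fourier moment of a regression function allows it to be estimated by a sigmoidal network with risk $O(C((d/N)\log N)^{1/2})$, whatever the input distribution. He singled out two applications, observation without error and binary classification, and his theorem gives the same rate for both. In this paper we determine the best possible risk at each noise level, and we show that independence of the observations plays no part in the answer.

Later work on this class has mostly kept the noise level fixed. For fixed $d$, Chen and White (1999) and Yang and Barron (1999) raised the exponent of $1/N$ to $(d+1)/(2d+1)$, and the latter paper gave a lower bound with exponent $(d+2)/(2d+2)$. Ma and Yang (2026) attain the second exponent with deep networks. These results hold up to powers of $\log N$, with constants depending on $d$.

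For large $d$, risk bounds involving only $\log d$ were obtained by Klusowski and Barron (2016), Bach (2017), Barron and Klusowski (2019), and E, Ma, and Wu (2019), with lower bounds in Klusowski and Barron (2017). The best upper bounds are of order $((\log d)/N)^{1/2}$. They concern mixtures of Lipschitz units with bounded inner weights, for which the usual sufficient condition is a second Fourier moment.

Bounds that improve as the noise vanishes were given by Srebro, Sridharan, and Tewari (2010) in terms of Rademacher complexity, at the cost of powers of $\log N$. DeVore et al. (2025) determine the effect of the noise level for Besov classes. For arbitrary sequences, the bounds of Rakhlin and Sridharan (2014) for general classes, and of Rakhlin, Sridharan, and Tewari (2015) for networks, also carry logarithmic factors. Bounds free of $N$ are known for linear functions (Kivinen and Warmuth, 1997) and, without noise, for rectifier networks with a fixed number of nodes (Doron-Arad, Mehalel, and Mossel, 2026).

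Theorem 3 below bounds the regret on every sequence by an explicit function of $C$, $d$, and the squared error of the comparison function. It shows in particular that the whole of Barron's class obeys a bound of the form that Kivinen and Warmuth proved for linear functions. Theorem 4 turns this into a risk bound for a network with a prescribed number of nodes. Theorem 5 gives matching lower bounds for risk and regret, and Theorem 6 gives the minimax risk when the errors are also uniformly small. No logarithmic gap remains, and no constant depends on $d$.

The main new ingredient is Lemma 3. It covers the class by few balls in a norm that is strong enough for gradient methods to work inside each ball. Several of the tools are borrowed. Poisson products are a familiar unbiased estimator of exponentials (Beskos et al., 2006), and the use of quadratically many factors to keep a product bounded appears in randomized Hamiltonian simulation (Wan, Berta, and Campbell, 2022; Granet and Dreyer, 2024). The passage from linear approximation to entropy follows Carl (1981). Exponential weighting over a cover, with gradient methods inside the cells, is used by Gaillard and Gerchinovitz (2015); see also Bullins et al. (2026) for covers by uniformly convex balls. Placing the noise on a set of small probability in a lower bound is a device found in Devroye and Lugosi (1995).

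## 2. Technical Summary

Inputs lie in $Q=[-1,1]^d$. Responses lie in a known interval of length $b$, which we translate to $I=[-b/2,b/2]$. The point of $I$ nearest to $u$ is denoted $\bar u$. Let $\phi$ be a bounded measurable function with limits $\pm1$ at $\pm\infty$, and let $v=\sup|\phi|$. As in Barron (1994), our estimates are clipped networks $\bar f_n$, where

$$f_n(x)=c_0+\sum_{i=1}^n c_i\,\phi(a_i^Tx+b_i).\tag{1}$$

The letters $K$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line. Logarithms are natural.

We write $C_f\le C$ if $f(x)=\int e^{\mathrm i\omega^Tx}\tilde F(d\omega)$ on the domain of $f$, with $\int|\omega|_1|\tilde F|(d\omega)\le C$. The real part of the integral extends $f$ to $Q$. Let $\Gamma_0$ be the set of finite sums

$$a_0+\sum_i a_i\,\frac{\cos(\omega_i^Tx+\theta_i)-\cos\theta_i}{|\omega_i|_1},\qquad |a_0|\le2,\quad\sum_{i\ge1}|a_i|\le1,\quad\omega_i\ne0,\tag{2}$$

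with real $a_i$, and let $\Gamma$ be its uniform closure on $Q$. This is a compact convex symmetric set of functions that are 1-Lipschitz for the maximum norm. We always take $C\ge b$, which corresponds to Barron's convention $C\ge1$. If $C_f\le C$ and $f$ takes some value in $I$, then $|f(0)|\le2C$. Since $(f-f(0))/C$ is a mixture of the ridge functions in (2), we then have $f\in C\Gamma$.

In the statistical model, $(X_t,Y_t)$, $t=1,\dots,N$, are independent copies of $(X,Y)\in Q\times I$, with $N\ge2$. The target is $f(x)=E(Y\mid X=x)$, and its domain is the support of the unknown distribution $\mu$ of $X$. The norm of $L_2(\mu)$ is written $\|\cdot\|$. We say that the noise level is at most $\sigma$ if $E(Y-f(X))^2\le\sigma^2$.

To state the rate, put $H(t)=\sum_{i=1}^d\log(1+t/i)$, which equals $\log\binom{d+t}{d}$ at integers $t$. This function is increasing and concave, with $H(0)=0$ and $H(t)\ge\log(1+t)$. For integers $k\ge1$ let

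$$D_k=\binom{d+k-1}{d},\qquad h_k=H\big(\min(k,d)^2\big),\qquad\lambda_k=\frac{h_k}{k^2}.$$

Here $D_k$ is the dimension of the space of polynomials of degree less than $k$, so $D_1=1$. The sequences $D_k/k$ and $h_k$ are nondecreasing, $\lambda_k$ is nonincreasing, and $\lambda_1=h_1=\log(d+1)$. Define

$$\Lambda_b(C,L)=\min_{k\ge1}\left\{b^2D_k+C\sqrt{\lambda_kL}+C^2\lambda_k\right\},\tag{3}$$

$$\mathcal R(b,C,\sigma)=\min\left\{b^2,\ \frac{\Lambda_b(C,N\sigma^2)}{N}\right\}.\tag{4}$$

The function $\Lambda_b$ is concave and nondecreasing in $L$. Since $C\sqrt{\lambda L'}\le\delta L'+C^2\lambda/\delta$,

$$\Lambda_b(C,L+L')\le\delta L'+(1+1/\delta)\Lambda_b(C,L)\qquad(\delta>0).\tag{5}$$

From $D_k\ge k$, $\lambda_k\ge(\log2)/k^2$, and $C\ge b$ we also have

$$\Lambda_b(C,L)\ge\kappa b^2\left((C/b)^{2/3}+(L/b^2)^{1/4}\right).\tag{6}$$

We first recall two known results, with the short arguments for the forms needed here. The first is the approximation theorem of Barron (1993).

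**Theorem 1** *For $g\in C\Gamma$ and $n\ge1$ there is a random network $g_n$ of the form (1) with $E(g_n(x)-g(x))^2\le2v^2C^2/n$ for every $x\in Q$.*

Indeed, each ridge function in (2) is a 1-Lipschitz function of $\omega^Tx/|\omega|_1\in[-1,1]$. Approximate it by a fine staircase, and replace the steps by steep sigmoids with disjoint transition regions. This gives a finite network that is uniformly within $C/\sqrt n$ of $g$ and has $\sum_{i\ge1}|c_i|\le C$. Sampling $n$ of its nodes with probabilities proportional to $|c_i|$ estimates it without bias, with variance at most $v^2C^2/n$. By compactness finitely many such networks serve all of $C\Gamma$, so the choice is measurable.

The second result concerns exponential weights (see Cesa-Bianchi and Lugosi, 2006). Let countably many experts $\zeta$ have prior probabilities $p(\zeta)$ and losses $\ell_{t,\zeta}$. Let $w_t(\zeta)$ be the probabilities proportional to $p(\zeta)\exp(-\sum_{s<t}\ell_{s,\zeta}/(2b^2))$.

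**Theorem 2** *(a) Suppose that the losses are squared errors, and that in each round the response and all forecasts lie in an interval of length $b$. Then the $w_t$-averages of the forecasts have total loss at most $\sum_t\ell_{t,\zeta}+2b^2\log(1/p(\zeta))$, for every $\zeta$.*

*(b) For any losses in $[0,2b^2]$ and every $\zeta$,*

$$\sum_t\sum_{\zeta'}w_t(\zeta')\ell_{t,\zeta'}\le2\sum_t\ell_{t,\zeta}+4b^2\log(1/p(\zeta)).$$

Both parts follow by telescoping the logarithms of the normalizing constants. Part (a) uses the concavity of $e^{-u^2/(2b^2)}$ on $[-b,b]$, and part (b) uses $e^{-u}\le1-u/2$ on $[0,1]$.

### A COUNTABLE DICTIONARY FOR THE CLASS

Rounding frequencies to a grid leaves an error that is paid at every observation, so the grid must be refined as $N$ grows. We use instead a countable dictionary in which every plane wave is represented exactly. For integers $r\ge0$ and $\alpha\in\mathbf Z^d$ let

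$$\chi_{r,\alpha}(x)=\prod_{i=1}^d\left(\frac{r+\mathrm i\,\mathrm{sgn}(\alpha_i)\,x_i}{\sqrt{r^2+1}}\right)^{|\alpha_i|}.$$

Then $|\chi_{r,\alpha}|\le1$ on $Q$. For $r=0$ these are the monomials, up to powers of $\mathrm i$.

**Lemma 1** *Let $\omega\in\mathbf R^d$. Let the $|\alpha_i|$ be independent Poisson variables with means $|\omega_i|\sqrt{r^2+1}$, and give $\alpha_i$ the sign of the coordinate $\omega_i$. Then*

$$e^{\mathrm i\omega^Tx}=\exp\left(|\omega|_1\big(\sqrt{r^2+1}-r\big)\right)E\chi_{r,\alpha}(x).\tag{7}$$

*If $r\ge\max(1,|\omega|_1)$, the factor in front is at most $\sqrt e$, and $EH(|\alpha|_1)\le2H(r^2)$.*

The dictionary $\{\psi_j\}$ consists of the real and imaginary parts of $e^{\mathrm i\nu^Tx}\chi_{r,\alpha}(x)$ for $\nu\in\mathbf Z^d$. Fix a power of two, $k$, and put $q(t)=1/((t+1)(t+2))$ for $t=0,1,\dots$. A prior $\pi_j>0$ on the indices is defined by the following independent choices.

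- With probability $1/2$ take $\nu=0$. Otherwise draw $\nu$ with probability proportional to $e^{-|\nu|_1/k}$.
- Draw $r$ from $q$.
- Draw $|\alpha|_1$ from $q$, and then draw $\alpha$ uniformly given this value.
- Choose the real or imaginary part with equal probability.

At most $e^{2H(t)}$ vectors have $|\alpha|_1=t$, as one sees by counting positive and negative parts. Also $1/q(t)\le2e^{2H(t)}$ and $\sum_\nu e^{-|\nu|_1/k}\le(3k)^d$. Hence

$$\log(1/\pi_j)\le3+2H(r)+4H(|\alpha|_1)+\mathbf 1_{\{\nu\ne0\}}\big(d\log(3k)+|\nu|_1/k\big).\tag{8}$$

Let $\rho$ be the even function with $\rho(0)=0$ and $\rho'(t)=\sqrt{1+\log(1+t)}-1$ for $t\ge0$. It is convex, and $\rho(t)\le|t|\sqrt{\log(1+|t|)}$. For real sequences $c$ and functions $g$ on $Q$, define

$$\Phi(c)=\sum_j\pi_j\rho(c_j/\pi_j),\qquad U=\{c:\Phi(c)\le1\},$$

$$\|g\|_{(k)}=\inf\Big\{T>0:\ g=T\sum_jc_j\psi_j\ \text{for some }c\in U\Big\}.$$

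**Lemma 2** *The set $U$ is a closed convex subset of $\ell_1$, on which $|c|_1\le9$. For $c,c'\in U$ and $0\le a\le1$,*

$$\Phi(ac+(1-a)c')\le a\Phi(c)+(1-a)\Phi(c')-\frac{a(1-a)}{40}|c-c'|_1^2.\tag{9}$$

*Thus $\|\cdot\|_{(k)}$ is a norm where it is finite, and $\sup|g|\le9\|g\|_{(k)}$. Moreover,*

$$\Big\|\sum_jc_j\psi_j\Big\|_{(k)}\le\sum_j|c_j|\sqrt{1+\log(1/\pi_j)}.\tag{10}$$

**Lemma 3** *There is an absolute constant $K_1$ such that, for each power of two $k$, some set $\mathcal G_k\subset\Gamma_0$ with $\log\#\mathcal G_k\le KD_k$ satisfies*

$$\min_{g_0\in\mathcal G_k}\|g-g_0\|_{(k)}<K_1\sqrt{\lambda_k}\qquad\text{for all }g\in\Gamma_0.$$

A *forecaster* is a rule that selects a function $g_t$ on the basis of the pairs $(x_s,y_s)\in Q\times I$, $s<t$. For a sequence of length $N$ write $L(g)=\sum_{t\le N}(y_t-g(x_t))^2$. The next lemma provides a forecaster for a single ball of the cover.

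**Lemma 4** *Given $k$, $C$, a center $g_0\in C\Gamma$, and $T,A>0$, there is a forecaster with all $g_t\in C\Gamma$ such that*

$$\sum_{t\le N}(y_t-\bar g_t(x_t))^2\le L(g)+161\big(T\sqrt A+T^2\big)$$

*for every sequence and every $g\in C\Gamma$ with $\|g-g_0\|_{(k)}<T$ and $L(g)\le A$.*

The lemmas are proved in Section 3.

### PREDICTION OF ARBITRARY SEQUENCES

We form one expert $\zeta=(j,i,k,g_0)$ for all integers $j,i\ge0$, each power of two $k$, and each $g_0\in\mathcal G_k$. It runs the forecaster of Lemma 4 with $C_\zeta=2^jb$ in place of $C$, center $C_\zeta g_0$, radius $T=K_1C_\zeta\sqrt{\lambda_k}$, and $A=4^ib^2$. Its functions are denoted $g_{t,\zeta}$, and its prior probability is $p(\zeta)=q(j)q(i)q(\log_2k)/\#\mathcal G_k$. Let $\hat g_t$ be the average of the $\bar g_{t,\zeta}$ given by Theorem 2(a). This rule depends only on $d$ and $I$.

**Theorem 3** *For every $N$, every sequence in $Q\times I$, every $C\ge b$, and every $g\in C\Gamma$,*

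$$\sum_{t\le N}(y_t-\hat g_t(x_t))^2-L(g)\le K\Lambda_b(C,L(g)).\tag{11}$$

*In particular, the left side is at most $K\big(C\sqrt{L(g)\log(d+1)}+C^2\log(d+1)\big)$.*

For later use we prove slightly more. Write $L=L(g)$. For each $0<\tau\le b$ there is an expert with $C_\zeta\le2C$ and

$$\sum_t(y_t-\bar g_{t,\zeta}(x_t))^2+32\tau^2\log\frac1{p(\zeta)}\le L+K\big(\Lambda_\tau(C,L)+b^2\big).\tag{12}$$

By (5), an increase of $L$ by at most $b^2$ only changes $K$, so we may assume $g\in C\Gamma_0$. Let $k^*$ attain the minimum defining $\Lambda_\tau(C,L)$, and let $k$ be the power of two with $k\le k^*<2k$. Then $D_k\le D_{k^*}$ and $\lambda_k\le4\lambda_{k^*}$. Choose $j$ and $i$ with $C\le C_\zeta<2C$ and $L\le A\le\max(b^2,4L)$. Choose $g_0$ by applying Lemma 3 to $g/C_\zeta$.

By Lemma 4, the loss of this expert exceeds $L$ by at most $K(T\sqrt L+T^2+b^2)$. Since $\tau\le b$, we also have

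$$\log(1/p(\zeta))\le K\big(D_k+(C/\tau)^{2/3}+(L/\tau^2)^{1/4}\big).$$

Now (6), with $\tau$ in place of $b$, gives (12). Taking $\tau=b$ and using Theorem 2(a) proves (11). The last assertion is the choice $k=1$ in (3).

Two consequences may be noted. A Boolean function with $C_f\le C$ is learned with at most $KC^2\log(d+1)$ mistakes, in any order of presentation. Also, for any process with $E(Y_t\mid X_t,\text{past})=f(X_t)$ and $C_f\le C$, concavity gives

$$\sum_tE(\hat g_t(X_t)-f(X_t))^2\le K\Lambda_b\Big(C,\sum_tE(Y_t-f(X_t))^2\Big).$$

Neither stationarity nor mixing is required.

### ACCURACY OF THE NEURAL NET ESTIMATOR

We return to the statistical model. The functions $\hat g_t$ are averages of clipped functions, and a second pass is needed to obtain a single clipped network.

Let $M=\lfloor N/2\rfloor$. From the first $M$ observations form $\tilde f=M^{-1}\sum_{t\le M}\hat g_t$, as in Cesa-Bianchi, Conconi, and Gentile (2004). Restart all the experts and run them on the next $M$ inputs, with responses $\tilde f(X_t)$. Compute the weights $w_t$ from the penalized losses

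$$\ell_{t,\zeta}=\big(\tilde f(X_t)-\bar g_{t,\zeta}(X_t)\big)^2+\min\{b^2,\,2v^2C_\zeta^2/n\}.\tag{13}$$

Draw one of these rounds $t$ uniformly, and draw $\zeta$ from $w_t$. Apply Theorem 1 to $g_{t,\zeta}\in C_\zeta\Gamma$, and let $\hat f_{n,N}$ be the resulting network, clipped to $I$.

**Theorem 4** *Let the noise level be at most $\sigma$. For every $n\ge1$, $C\ge b$, and $g\in C\Gamma$,*

$$E\|f-\hat f_{n,N}\|^2\le K\left(\|f-g\|^2+\frac{v^2C^2}{n}+\mathcal R(b,C,\sigma)\right).\tag{14}$$

*In particular, if $C_f\le C$, then*

$$E\|f-\hat f_{n,N}\|^2\le K\left(\frac{v^2C^2}{n}+\sigma C\sqrt{\frac{\log(d+1)}{N}}+\frac{C^2\log(d+1)}{N}\right).\tag{15}$$

For the proof, take expectations in (11). Since $\hat g_t$ is independent of $(X_t,Y_t)$, Jensen's inequality and (5) give

$$E\|f-\tilde f\|^2\le K\big(\|f-g\|^2+\Lambda_b(C,N\sigma^2)/N\big).\tag{16}$$

In the second pass let $L'=\sum_t(\tilde f(X_t)-g(X_t))^2$, so that $EL'=M\,E\|\tilde f-g\|^2$. Theorem 2(b), (12) with $\tau=b$, and (5) yield

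$$\sum_t\sum_\zeta w_t(\zeta)\ell_{t,\zeta}\le K\big(L'+\Lambda_b(C,0)+Mv^2C^2/n\big).$$

The input $X_t$ is independent of $\tilde f$, $w_t$, and the $g_{t,\zeta}$. The expectation of the left side, divided by $M$, is therefore $E\|\tilde f-\bar g_{t,\zeta}\|^2$ plus the expected penalty, for the randomly drawn pair $(t,\zeta)$. Clipping is a contraction, so by Theorem 1 the penalty in (13) bounds the conditional expectation of $\|\bar g_{t,\zeta}-\hat f_{n,N}\|^2$. Hence

$$E\|\tilde f-\hat f_{n,N}\|^2\le K\big(E\|\tilde f-g\|^2+\Lambda_b(C,0)/N+v^2C^2/n\big).\tag{17}$$

This holds for any $I$-valued $\tilde f$ computed from the first $M$ observations. Combining (16), (17), and the trivial bound $b^2$ proves (14). Taking $g=f$ and $k=1$ gives (15).

To compare with Theorems 3 and 4 of Barron (1994), note that we may assume $\sigma\le b$, and that the risk is trivially at most $C^2/n$ when $C^2>nb^2$. Thus (15) implies

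$$E\|f-\hat f_{n,N}\|^2\le K\left(\frac{v^2C^2}{n}+\frac{b^2n\log(d+1)}{N}\right).$$

This is his bound with $d\log N$ replaced by $\log(d+1)$, and it needs no Lipschitz or tail condition on $\phi$.

When $C_f\le C$, the risk is at most $Kv^2\mathcal R$ as soon as $n\ge C^2/\mathcal R$. If $C$ and $\sigma$ are unknown, $n=N$ makes the first term of (15) harmless. The choice $n=N^3$ does the same for (14), by (6) and the inequality $\min(1,u)\le u^{1/3}$.

### OPTIMALITY OF THE BOUNDS

The lower bounds come from sets on which the class takes arbitrary values.

**Lemma 5** *If $D_k\le m<D_{k+1}$, there is a set $S\subset Q$ of at least $\max(2,\kappa m)$ points such that every function on $S$ bounded in absolute value by $\kappa\min\{1,\sqrt{\lambda_k/m}\}$ is the restriction of a function with $C_f\le1$.*

**Theorem 5** *Let $d\ge1$, $N\ge2$, $C\ge b$, and $0\le\sigma\le b$.*

*(a) Every estimator, randomized or not, has $E\|f-\hat f\|^2\ge\kappa\mathcal R(b,C,\sigma)$ for some distribution on $Q\times I$ with $C_f\le C$ and noise level at most $\sigma$.*

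*(b) For every forecaster there are a sequence of length $N$ and a $g\in C\Gamma$ with $L(g)\le N\sigma^2$ such that the forecaster's total squared error is at least $L(g)+\kappa N\mathcal R(b,C,\sigma)$.*

For the proof put $L=N\sigma^2$. For $D_k\le m<D_{k+1}$ let $\lambda(m)=\lambda_k$ and $W(m)=C\sqrt{\lambda(m)L}+C^2\lambda(m)$. Then $W$ is nonincreasing and $W(1)\ge b^2/2$. Let $m^*$ be the largest integer with $W(m^*)\ge b^2m^*/2$. We have

$$\Lambda_b(C,L)\le b^2(m^*+1)+W(m^*+1)\le3b^2m^*.$$

With $m=\min(m^*,N)$, it therefore suffices to exhibit risk $\kappa b^2m/N$ and regret $\kappa b^2m$.

Let $s=\max\{1,\lfloor L/(b^2m)\rfloor\}$, so that $ms\le N$. One of the two terms of $W(m)$ is at least $b^2m/4$, and in either case $C^2\lambda(m)/m\ge b^2/(32s)$. By Lemma 5 there are distinct points $z_0,\dots,z_J$, with $\kappa m\le J\le m$, on which functions with $C_f\le C$ realize $f(z_0)=0$ together with every choice of $f(z_i)=\pm a$, $i\ge1$. Here $a=\kappa_1b/\sqrt s$ for an absolute constant $\kappa_1\le1/8$. Give each of $z_1,\dots,z_J$ probability $s/N$, and give the rest to $z_0$, where $Y=0$.

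If $L<b^2m$, then $s=1$, and we take $Y=f(X)$. Changing one sign changes the law of the sample by at most $1-(1-1/N)^N\le3/4$ in total variation.

If $L\ge b^2m$, let $Y=\pm b/2$ at $z_i$, with mean $f(z_i)$. The average noise variance is at most $Jsb^2/N\le\sigma^2$. The two possible laws of a response at $z_i$ have Kullback–Leibler divergence at most $18a^2/b^2$. Changing one sign thus gives samples at divergence at most $18\kappa_1^2$, and hence at total variation distance at most $1/2$.

Now choose the signs uniformly at random. Since $\frac12(u-a)^2+\frac12(u+a)^2\ge a^2$ for all $u$, the mean squared error at each $z_i$, $i\ge1$, is at least $a^2/4$ in both cases. The average risk is then at least $Jsa^2/(4N)\ge\kappa b^2m/N$, which proves (a).

For (b), present each $z_i$, $i\ge1$, exactly $s$ times, and fill the remaining rounds with $z_0$. Generate signs and responses as before. Then $L(f)\le L$ surely, and the expected regret is $\sum_tE(g_t(x_t)-f(x_t))^2$. Each visit to $z_i$ is preceded by fewer than $s$ responses there, so the same estimate shows that it contributes at least $a^2/4$. This proves (b).

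Thus $\mathcal R$ is the minimax risk up to absolute constants. Three special cases are of interest, each truncated at $b^2$.

- If $d\ge N^\gamma$, the last two terms of (15) are optimal up to a factor depending only on $\gamma>0$. Indeed, $D_k\le N$ then bounds $k$ in terms of $\gamma$, and $\lambda_k\ge\lambda_1/k^2$.
- If $\sigma=0$ and $C/b$ is bounded, the minimax risk is of order $b^2\log(d+1)/N$ in every dimension.
- If $d$ is fixed and $b=1$, then $D_k\asymp k^d$ and $\lambda_k\asymp k^{-2}$, and the minimax risk is of order

$$(C\sigma)^{d/(d+1)}N^{-(d+2)/(2d+2)}+C^{2d/(d+2)}N^{-1}.$$

### ESTIMATION WHEN THE ERRORS ARE UNIFORMLY SMALL

The hard distributions above may have large errors on a set of small probability. When this is excluded, the minimax risk is a sum of two values of the same function $\mathcal R$.

**Theorem 6** *Let $C\ge b\ge\tau>0$ and $0\le\sigma\le\tau$. Over distributions with $C_f\le C$, noise level at most $\sigma$, and $|Y-f(X)|\le\tau$, the minimax risk is within absolute constant factors of*

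$$\mathcal R(\tau,C,\sigma)+\mathcal R(b,C,0).$$

*A clipped network of $n$ nodes, computed without knowledge of $C$ or $\sigma$, attains this order up to an added term $Kv^2C^2/n$.*

The lower bound follows by applying Theorem 5 twice, once with $\tau$ in place of $b$ and once with $\sigma=0$.

For the upper bound, let $P_t$ be the forecaster of Theorem 3, updated only on the *exceptional* rounds, those with $|Y_t-P_t(X_t)|>2\tau$. Let $V$ and $L'$ be the total losses of $P_t$ and $f$ on these rounds. Then $L'\le V/4$, while (11) and (5) give $V\le2L'+K\Lambda_b(C,0)$. Hence $V\le K\Lambda_b(C,0)$.

Run a fresh copy of the experts, updated only on the other rounds. Clip their forecasts at $x$ to $I\cap[P_t(x)-2\tau,P_t(x)+2\tau]$. Average them by Theorem 2(a) with $4\tau$ in place of $b$, again counting only the nonexceptional rounds. On those rounds the extra clipping can only reduce the losses, so (12) bounds the regret there by $K(\Lambda_\tau(C,L(f))+b^2)$. This regret is also at most $16\tau^2$ per round. On the exceptional rounds the total loss is at most $4V$.

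The average $\tilde f$ of the first $M$ forecasts therefore has risk at most $K(\mathcal R(\tau,C,\sigma)+\Lambda_b(C,0)/N)$. Inequality (17) with $g=f$, and the trivial bound $b^2$, complete the proof.

## 3. Proofs of Lemmas

**Proof of Lemma 1.** A Poisson variable $Z$ with mean $m$ has $Ez^Z=e^{m(z-1)}$ for complex $z$. Hence

$$E\chi_{r,\alpha}(x)=\exp\sum_i|\omega_i|\left(r+\mathrm i\,\mathrm{sgn}(\omega_i)x_i-\sqrt{r^2+1}\right),$$

which is (7). If $r\ge\max(1,|\omega|_1)$, then $|\omega|_1(\sqrt{r^2+1}-r)\le1/2$ and $E|\alpha|_1\le2r^2$. Concavity gives $EH(|\alpha|_1)\le H(2r^2)\le2H(r^2)$. ∎

**Proof of Lemma 2.** For $t\ge0$ put $u=\sqrt{1+\log(1+t)}$ and $G(t)=(1+t)u$, so that $1/\rho''=2G$. If $u\le3/2$, then $G\le6$. If $u\ge3/2$, then $G'=u+1/(2u)\le4(u-1)=4\rho'$. Thus $1/\rho''\le12+8\rho$ everywhere.

For finitely supported $c\in U$ and $\delta$, the Cauchy–Schwarz inequality gives

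$$\sum_j\frac{\rho''(c_j/\pi_j)}{\pi_j}\,\delta_j^2\ \ge\ \frac{|\delta|_1^2}{\sum_j\pi_j/\rho''(c_j/\pi_j)}\ \ge\ \frac{|\delta|_1^2}{20}.$$

The left side is the second derivative of $\Phi$ in the direction $\delta$, and $U$ is convex. This proves (9) for finitely supported sequences. The general case follows by truncation and monotone convergence.

Taking $c'=0$ and $a=1/2$ in (9) gives $|c|_1^2\le80$. By Fatou's lemma $\Phi$ is lower semicontinuous on $\ell_1$, so $U$ is closed. Finally, the bound $\rho(t)\le|t|\sqrt{\log(1+|t|)}$ shows that $U$ contains the sequences whose only nonzero entry is $c_j=\pm(1+\log(1/\pi_j))^{-1/2}$. It therefore contains their closed convex hull, which gives (10). ∎

**Proof of Lemma 3.** Fix $k$. For $l=1,2,4,\dots,k$ put $\varepsilon_l=K_0\sqrt{\lambda_k}\,(k/l)^2$, where $K_0$ is a large absolute constant. We first show that there is a set $Z_l$ of functions, with $\log\#Z_l\le KD_l$, such that every $g\in\Gamma_0$ can be written

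$$g=z+P+g',\qquad z\in Z_l,\quad\deg P<l,\quad\|g'\|_{(k)}\le\varepsilon_l,\tag{18}$$

with $P$ a polynomial. Up to a constant, $g$ is an absolutely convex combination of functions $u(x)=\cos(\omega^Tx+\theta)/R$ with $R=|\omega|_1$. There are three cases.

*Terms with $R\le l/4$.* Use (7) with $r=0$. The indices with $|\alpha|_1<l$ contribute a polynomial of degree less than $l$. Those with $|\alpha|_1=t$ have coefficients in $u$ of total absolute value at most $2R^{t-1}/t!$. By (8), (10), and $H(t)\le th_1$, the remainder has norm at most

$$K\sqrt{h_1}\sum_{t\ge l}\frac{R^{t-1}}{(t-1)!}\le K\sqrt{h_1}\,2^{-l}e^{2R}\le\frac{K\sqrt{h_k}}{l}\le\frac{\varepsilon_l}{2}.$$

*Terms with $R>l/4$, when $l\le d$.* Use (7) with $r=\lceil4R\rceil$, so that $l\le r\le8R$, and take $\nu=0$. Lemma 1, (8), (10), and Jensen's inequality give $\|u\|_{(k)}\le K\sqrt{H(r^2)}/r$. Since $H(t)/t$ is nonincreasing, this is at most $K\sqrt{h_l}/l\le\varepsilon_l/2$. So for $l\le d$, (18) holds with $Z_l=\{0\}$.

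*Terms with $R>l/4$, when $l>d$.* Now $h_k=H(d^2)\ge d\log(1+d)$. Put $h=h_kk/l$ and

$$s_j=\log\big(1+1/(D_l\pi_j)\big).$$

Round the coordinates of $\omega$ toward zero to obtain $\nu\in\mathbf Z^d$, and apply Lemma 1 to $\omega-\nu$ with $r=d$. Since $D_l\ge(l/d)^d$, (8) shows that the indices which occur satisfy

$$s_j\le4+2H(d)+4H(|\alpha|_1)+d\log(3dk/l)+R/k.$$

The expectation of the right side is at most $Kh+R/l\le KhR/l$. The part of $g$ made up of these terms can thus be written $\sum_jc_j\psi_j$ with

$$\sum_j|c_j|\le K/l,\qquad\sum_j|c_j|s_j\le Kh/l.\tag{19}$$

Let $\delta=h/(lD_l)$. Round toward zero to write $c_j=\delta m_j+c_j'$, with $m_j$ an integer and $|c_j'|\le\min(\delta,|c_j|)$. By (19), $\sum_j|m_j|s_j\le KD_l$. Summing over all finitely supported integer sequences gives

$$\sum_m\exp\Big(-\sum_j|m_j|s_j\Big)=\prod_j(1+2D_l\pi_j)\le e^{2D_l}.$$

So at most $e^{KD_l}$ sequences $m$ can occur. Let $Z_l$ be the set of the corresponding functions $\delta\sum_jm_j\psi_j$.

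For $T\ge\sqrt h/l$ we have $\delta/T\le\sqrt h/D_l$, and hence

$$\log\big(1+|c'_j|/(T\pi_j)\big)\le s_j+\log(1+\sqrt h)\le s_j+2h.$$

By (19) and the Cauchy–Schwarz inequality,

$$\Phi(c'/T)\le\frac1T\sum_j|c_j|\sqrt{s_j+2h}\le\frac{K\sqrt h}{lT}.$$

Thus $\|\sum_jc_j'\psi_j\|_{(k)}\le K\sqrt h/l=K\sqrt{\lambda_k}(k/l)^{3/2}\le\varepsilon_l/2$. This establishes (18).

It remains to pass from (18) to a cover. When $l=1$, we have $z=0$ and $P$ is a constant with $|P|\le2+9\varepsilon_1$. Since $\|1\|_{(k)}\le K$, the set $\Gamma_0$ has diameter at most $K_2\varepsilon_1$ for an absolute constant $K_2\ge16$.

Suppose that a subset of $\Gamma_0$ has diameter at most $K_2\varepsilon_l$. Fix a decomposition (18) for each of its members, and group the members according to $z$. Within a group the polynomials form a set of diameter at most $(K_2+2)\varepsilon_l$ in a normed space of dimension $D_l$. By comparison of volumes, they are covered by $(2K_2+5)^{D_l}$ balls of radius $\varepsilon_l$. The subset therefore splits into at most $e^{KD_l}$ pieces of diameter at most $4\varepsilon_l$.

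Since $4\varepsilon_l=16\varepsilon_{2l}$ for $l<k$, this step can be applied successively for $l=1,2,4,\dots,k$. Because $D_{2l}\ge2D_l$, we end with at most $e^{2KD_k}$ pieces, each of diameter at most $4K_0\sqrt{\lambda_k}$. Choosing one function from each piece gives $\mathcal G_k$. ∎

**Proof of Lemma 4.** We follow the regularized leader (see Shalev-Shwartz, 2012). Write $g^c=g_0+T\sum_jc_j\psi_j$, and let $U'=\{c\in U:g^c\in C\Gamma\}$. This is a closed convex subset of $\ell_1$ containing $0$. Put $\eta=1/(40T(T+\sqrt A))$. Let $c_t$ minimize over $U'$ the function

$$F_t(c)=\frac{\Phi(c)}{\eta}+\sum_{s<t}\xi_s\,g^c(x_s),\qquad\text{where } g_s=g^{c_s},\quad\xi_s=\bar g_s(x_s)-y_s.$$

By (9), minimizing sequences are Cauchy. So $c_t$ exists, is unique, and satisfies

$$F_t(c)\ge F_t(c_t)+|c-c_t|_1^2/(40\eta)\qquad(c\in U').$$

This inequality and the equicontinuity of $C\Gamma$ also show that $c_t$ depends continuously on the data.

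Since $|g^c-g_t|\le T|c-c_t|_1$, minimizing a quadratic in $|c-c_t|_1$ gives

$$F_{t+1}(c_{t+1})\ge F_t(c_t)+\xi_tg_t(x_t)-10\eta T^2\xi_t^2.$$

The comparison function is $g=g^c$ for some $c\in U'$. Sum over $t$, and use $F_1\ge0$ and $F_{N+1}(c_{N+1})\le F_{N+1}(c)$. With $V=\sum_t\xi_t^2$ we obtain

$$\sum_t\xi_t\big(g_t(x_t)-g(x_t)\big)\le1/\eta+10\eta T^2V.$$

Because $y_t\in I$, we have $\xi_t(g_t(x_t)-\bar g_t(x_t))\ge0$. Each term on the left is therefore at least

$$\xi_t\big(\bar g_t(x_t)-g(x_t)\big)\ge\tfrac12\xi_t^2-\tfrac12(y_t-g(x_t))^2.$$

Hence $V-L(g)\le2/\eta+\epsilon V$, where $\epsilon=20\eta T^2\le1/2$. It follows that

$$V-L(g)\le4/\eta+2\epsilon A\le160T(T+\sqrt A)+T\sqrt A.\qquad∎$$

**Proof of Lemma 5.** We construct many well-separated functions and apply Theorem 1 of Mendelson and Vershynin (2003), which states the following. Suppose that $M$ functions bounded by $1$ on a probability space have mutual $L_2$ distances at least $t\in(0,1)$. Then there are a set $S$ of at least $\kappa\log M/\log(2/t)$ points and levels $y(x)$, $x\in S$, such that for every $S'\subset S$ one of the functions is at least $y+\kappa t$ on $S'$ and at most $y-\kappa t$ on $S\setminus S'$.

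We also use the Gilbert–Varshamov bound. Over an alphabet of $A\ge2$ letters there are at least $A^{s/6}$ words of length $s$, any two of which differ in more than $s/4$ places. Indeed, a Hamming ball of radius $s/4$ contains at most $2^{0.82s}(A-1)^{s/4}\le A^{5s/6}$ words.

*A separated set of frequencies.* Put $r=\min(k,d)$, $d'=\lceil d/2\rceil$, and $s=\min(r^2,d')$. Let $p_1=\lfloor d'/s\rfloor$ and $p_2=\lfloor r/\sqrt s\rfloor$, both at least $1$. Among the first $d'$ coordinates take $s$ disjoint groups of size $p_1$. In each group allow the zero vector, or a vector with a single nonzero entry $a/\sqrt s$, $a\in\{1,\dots,p_2\}$. These $1+p_1p_2$ letters are at Euclidean distance at least $1/\sqrt s$ from one another.

A code of length $s$ over this alphabet gives a set $\Omega\subset[0,2]^d$ of vectors with $|\omega|_1\le k$ and mutual Euclidean distances at least $1/2$. Moreover,

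$$\log\#\Omega\ge(s/6)\log(1+p_1p_2)\ge\kappa h_k.$$

For the last inequality, use $h_k\le r^2\log(e(1+d/r^2))$ when $r^2\le d'$, and $h_k\le d\log(e(1+r^2/d))$ otherwise.

*Nearly orthogonal translates.* Let $\mu$ have density $\prod_i(1-|x_i|)$ on $Q$. Its characteristic function is $\hat\mu(\xi)=\prod_i(\sin(\xi_i/2)/(\xi_i/2))^2$. Since $|\sin u/u|\le e^{-u^2/6}$ for $|u|\le\pi$, distinct $\omega,\omega'\in\Omega$ have $\hat\mu(\omega-\omega')\le1-\beta$, where $\beta=1-e^{-1/48}$.

Let $J=\lceil m/(2h_k)\rceil$, so that $J\le m<\binom{d+k}{k}$. We claim that there are $\nu_1,\dots,\nu_J\in\mathbf R^d$ with $|\nu_j|_1\le Kk$ and

$$\frac1J\sum_{j\ne j'}\ \max_{\omega,\omega'\in\Omega}\hat\mu(\nu_j-\nu_{j'}+\omega-\omega')\le\frac{\beta}{16}.\tag{20}$$

If $d\ge108k$, take distinct vectors $2\pi\alpha$, where $\alpha$ has nonnegative integer entries, is supported on the last $\lfloor d/2\rfloor$ coordinates, and has $|\alpha|_1\le2k$. The number available is at least $(d/(6k))^{2k}\ge(3d/k)^k\ge\binom{d+k}{k}$, and every term in (20) vanishes.

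If $d<108k$, draw the $\nu_j$ independently and uniformly from $[0,K_3k/d]^d$. The maximum in (20) is at most $\Psi(\nu_j-\nu_{j'})$, where $\Psi(\xi)$ is the product over coordinates of $1$ if $|\xi_i|\le4$ and $4/(|\xi_i|-2)^2$ otherwise. We have $\int\Psi=12^d$ and $J\le(109ek/d)^d$. So the left side of (20) has expectation at most $(1308e/K_3)^d$, and a large absolute constant $K_3$ proves the claim.

*A separated set of functions.* Take a Gilbert–Varshamov code of length $J$ over the alphabet $\Omega$. It has at least $e^{\kappa Jh_k}$ words. For each word $w$ put

$$G_w(x)=J^{-1/2}\sum_{j=1}^J\epsilon_j(w)\,e^{\mathrm i(\nu_j+w_j)^Tx},$$

with signs $\epsilon_j(w)$ chosen so that $\int|G_w|^4d\mu\le3$. Such signs exist because random signs satisfy this bound on average. Expanding the square and using (20), we find for distinct words

$$\|G_w-G_{w'}\|^2\ge\frac14\cdot2\beta-4\cdot\frac{\beta}{16}=\frac\beta4.$$

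Regard the real and imaginary parts of $G_w$ as one real function on two equally weighted copies of $Q$. Truncation at $\pm K_4$ moves this function by at most $\sqrt3/K_4$ in $L_2$. For a large absolute constant $K_4$, the truncated functions divided by $K_4$ are therefore bounded by $1$ and separated by an absolute constant.

*Interpolation.* The theorem of Mendelson and Vershynin now gives at least $\kappa Jh_k$ points on which every pattern is realized with margin $\kappa$. The same inequalities hold for the untruncated functions, since the levels lie within the range of truncation. Keep the points that lie in the more heavily used copy of $Q$, and call this set $S$.

Taking half the difference of the functions for complementary patterns removes the levels. So every sign pattern on $S$ is realized, with margin $\kappa$ about zero, by a function with $C_f\le Kk\sqrt J$. The convex hull of the restrictions of these functions contains $[-\kappa,\kappa]^S$, because its support function is at least $\kappa|\cdot|_1$. Thus functions with $C_f\le1$ interpolate all values bounded by $\kappa/(k\sqrt J)$, on a set of at least $\kappa m$ points.

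If $m\ge h_k/2$, then $J\le3m/h_k$, and this amplitude is at least $\kappa\sqrt{\lambda_k/m}$. If $m<h_k/2$, then $k=1$, because $h_k\le d\log(1+k^2)\le dk\le2D_k$ for $k\ge2$. In that case $J=1$ and the amplitude is an absolute constant.

Finally, if $S$ has only one point, then $m\le K$. We then use instead the two points $0$ and $(1,0,\dots,0)$, with the functions $a\cos(\pi x_1/2)+a'\sin(\pi x_1/2)$. ∎

## Remark

The estimator of Theorem 4 is randomized and is not Barron's penalized least squares estimator. We do not claim that least squares attains (14), and we give no bound on computation time. The lower bounds concern the estimation term, in the worst case over input distributions. They do not assert that $C^2/n$ is the best approximation term for fixed $d$, and smaller risks may be possible for particular input distributions.
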